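# The Price of Stationary Policies for Navigating in MDPs with a Zero-Regret Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Gajane, Auer and Ortner turn a regret-minimizing reinforcement learning algorithm into policies for navigating a Markov decision process (MDP) with a reset action. Their policies replay the black box and therefore need memory. We study the cost of obtaining stationary policies instead, once the states are known. Let there be $S$ states, $A$ actions and $G$ targets within distance $L$, and allow error $\epsilon L$. We construct a class of MDPs on which one fixed black box acts optimally for every target, yet finding stationary policies takes
$$\tilde\Omega\Big(SL\,\min\big\{G/\epsilon,\ A^{1/3}(G/\epsilon)^{2/3},\ A/\epsilon^{2}\big\}\Big)$$
samples, even with a generative model. The construction requires large $S$, small $\epsilon$, $3\le A\le GS$ and $L\ge 32\log_2 S$. We also give a conversion whose overhead matches this bound up to logarithmic factors. It uses a generative model when $G>\epsilon A$. In particular, with at least $A/\epsilon^2$ targets, a zero-regret black box saves at most logarithmic factors in the worst case.

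## 1 Introduction

An agent without rewards can prepare for later tasks by learning to reach the states around it. [Lim and Auer, 2012] formalized this as autonomous exploration. [Gajane et al., 2023] proposed META-EXPLORE, which delegates each target state to an arbitrary reinforcement learning (RL) algorithm with sublinear regret. The appeal of such a reduction is that structure which lowers regret might also lower the cost of exploration.

The policies returned by META-EXPLORE restart the RL algorithm from stored histories. Tabular methods instead return a map from states to actions. So does the multi-goal stochastic shortest path (SSP) problem of [Cai et al., 2022], to which Gajane et al. suggest extending their approach. In this article, we ask how cheaply any black-box conversion can deliver such stationary policies.

### 1.1 Related Work

The sample complexity of autonomous exploration was improved by [Tarbouriech et al., 2020; Cai et al., 2022; Chen et al., 2023a]. The lower bound $\Omega(SAL/\epsilon^2)$ of [Cai et al., 2022] builds on instances that are hard for regret minimization. It does not say what can be done when regret is small.

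Obstacles to online-to-batch conversion in SSP and average-reward problems are discussed by [Tarbouriech et al., 2021; Chen et al., 2023b; Tuynman et al., 2024]. They involve improper policies, slow mixing, or regions that are hard to leave. Our instances have a reset action and diameter $O(L)$, and the obstacle is a different one.

The occupancy measure of a history-dependent policy can be reproduced by a Markov policy [Derman and Strauch, 1966; Laroche et al., 2022]. [Rajaraman et al., 2020] show that cloning a Markov expert from independent episodes needs a number of episodes proportional to $S/\epsilon$, whatever the number of actions. Our first regime is the analogue of that rate. For policy finetuning, [Xie et al., 2021] prove that combining a reference policy with exploration is, in the worst case, no better than the better of the two. In our second regime the combination is polynomially better.

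### 1.2 Main Contribution

We prove a lower bound for every conversion with stationary outputs. It holds on a class where the black box never takes a suboptimal action, so that policies with memory need no samples at all. When there are many targets, the bound reaches the full tabular rate $\tilde\Omega(SAL/\epsilon^2)$, although the black box uses only one bit of memory. We then show that, with a generative model, all three regimes of the bound are attained.

## 2 Problem Setting

We consider a finite MDP with $S$ states, $A$ actions, starting state $s_0$ and unknown transition kernel $P$. An example is the MDP formed by the known states of META-EXPLORE and its auxiliary state. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$ and $[m]=\{1,\dots,m\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

**Assumption 1.** *One of the actions, RESET, moves every state to $s_0$.*

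**Definition 1** (Navigation time). *Let $V^\pi_g(s)$ be the expected number of steps that policy $\pi$ needs to get from $s$ to $g$, and let $V_g^*=\min_\pi V_g^\pi$. Put $\tau_\pi(g)=V^\pi_g(s_0)$ and $\tau^*(g)=V^*_g(s_0)$.*

Following [Lim and Auer, 2012], all states are *incrementally $L$-reachable* if they can be ordered, starting with $s_0$, so that each has navigation time at most $L$ under a policy that resets outside its predecessors.

The learner is given $L\ge1$, $\epsilon\in(0,1)$ and $G$ targets $g\ne s_0$ with $\tau^*(g)\le L$. For each target it must output a *stationary* policy $\pi_g(a|s)$ with
$$\tau_{\pi_g}(g)\le\tau^*(g)+\epsilon L. \tag{1}$$
A *sample* is one observed transition. Online, samples form a trajectory. A *generative model* returns a sample at any requested state-action pair.

Fix a target $g$ and drop it from the notation. By Assumption 1, $V^*\le 1+\tau^*\le 2L$. For $s\neq g$ let
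$$\mathrm{gap}(s,a)=1+PV^*(s,a)-V^*(s)\ge0,$$
and let $\mathrm{gap}(g,\cdot)=0$. As in [Gajane et al., 2023], the black box $\mathfrak A$ runs on the *induced MDP*, in which $g$ has loss 0 and leads to $s_0$, while all other states have loss 1.

**Definition 2** (Settling time). *The settling time $T_{\mathfrak A}(\eta,\delta)$ is a known number such that, for every target and every $T\ge T_{\mathfrak A}(\eta,\delta)$, the first $T$ steps of $\mathfrak A$ have total gap at most $\eta T$ with probability at least $1-\delta$. We call $\mathfrak A$ perfect if it only takes actions of gap zero. In that case $T_{\mathfrak A}=0$.*

The regret in the induced MDP equals
$$\frac1{1+\tau^*}\sum_{t\le T}\big[\mathrm{gap}(s_t,a_t)+V^*(s_t)-PV^*(s_t,a_t)\big],$$
with $P$ the induced kernel. By the Azuma–Hoeffding inequality, it is within $1+\sqrt{2T\log(2/\delta)}$ of the total gap divided by $1+\tau^*$, with probability $1-\delta$. Hence a known regret bound $BT^\alpha D^\beta$, with diameter $D$, $BD^\beta\geq1$ and $1/2\le\alpha<1$, gives
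$$T_{\mathfrak A}(\eta,\delta)=\tilde O\big((BD^\beta L/\eta)^{1/(1-\alpha)}\big).$$
By "zero regret" we mean perfect. A perfect black box has realized regret $\tilde O(\sqrt T)$, with no dependence on $S$, $A$ or $D$.

## 3 Construction, Algorithm and Main Results

Throughout, let
$$\Phi=\min\big\{G/\epsilon,\ A^{1/3}(G/\epsilon)^{2/3},\ A/\epsilon^2\big\}.$$
The first term is smallest for $G\le\epsilon A$, the last for $G\ge A/\epsilon^2$, and the middle one in between.

### 3.1 The Hard MDPs

On its way to a target, the agent is occasionally diverted to one of many decision states. The state it was diverted from reveals the correct action, so memory makes the decision easy. A stationary policy must know the correct action in advance. To learn it, one must either wait for the rare diversion or detect a small bias in the outcomes of the actions.

Let $n=\lfloor S/20\rfloor$ and $L\geq32\log_2S$. We use integers $K\ge1$, $m\ge2$ and $J=2^r$, chosen in Section 4.6, and set
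$$\Delta=(m\epsilon/J)^{1/3},\qquad q=10\epsilon/\Delta,\qquad p=8/L .$$
The integers will satisfy
$$Km\le A-1,\quad KJ\le G,\quad Jm\le n,\quad KJ(r+1)\le n,\quad \Delta^2J\le\tfrac1{160}, \tag{2}$$
$$J=1,\qquad\text{or}\qquad m=2\ \text{ and }\ \Delta^2J\le \frac1{8\log(200S^2)}. \tag{3}$$
Define
$$H=L-r-1,\qquad Y=\frac L8+\frac{1+\Delta}2\Big(r+\frac L8\Big)+\frac{1-\Delta}2(L+1),\qquad p'=\frac{2-pq(H-Y)}{H}.$$
From (2) we get $\Delta\le1/12$, $qm=10\Delta^2J\le1/16$ and $r+1\le L/32$. Thus $Y\le45L/64$ and $H\ge31L/32$, and
$$Y+\frac{\Delta L}2\le H,\qquad pqm\le\frac1{2L}\le p',\qquad pq+p'\le\frac3L. \tag{4}$$

The targets are $g_{k,j}$ for $k\in[K]$ and $j\in\{0,1\}^r$. The hidden parameter $\theta$ has one entry $\theta_{i,k,j}\in[m]$ for each $i\in[n]$ and each target. In the MDP $\mathcal M_\theta$, every action not described below acts as RESET.

**Front tree.** One action at $s_0$ leads to the root of a deterministic binary tree of depth $r$. Its leaves are the *hubs* $h_j$. One action at $h_j$ leads to a *hint state* $u_{j,b}$, with $b$ uniform in $[m]$.

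**Hint states.** At $u_{j,b}$, action $k\in[K]$ leads

- to $g_{k,j}$ with probability $p'$,
- to each $y_i$ satisfying $\theta_{i,k,j}=b$ with probability $pqm/n$,
- to $h_j$ with the remaining probability, which exceeds $1/2$.

Action $K+1$ leads to $h_j$.

**Decision states.** At $y_i$, $i\in[n]$, there is an action $(k,b)$ for each $k\in[K]$ and $b\in[m]$. It stays at $y_i$ with probability $1-p$. For $v\in\{0,1\}^r$ and $\sigma=\pm1$, it moves to $z(k,0,v,\sigma)$ with probability
$$\frac p{2J}\big(1+\sigma\,\mathrm{clip}\,f_{i,k,b}(v)\big),\qquad f_{i,k,b}(v)=\Delta\sum_j\big(2\cdot\mathbb 1\{\theta_{i,k,j}=b\}-1\big)(-1)^{\langle j,v\rangle}.$$
Here clip is the projection onto $[-1/2,1/2]$. We call $\theta$ *regular* if clipping never changes a value.

**Network.** At $z(k,t,v,\sigma)$ with $0\le t<r$, the agent chooses a bit $c$. It moves to $z(k,t+1,v',(-1)^{cv_{t+1}}\sigma)$, where $v'$ is $v$ with bit $t+1$ replaced by $c$. At $z(k,r,j,+1)$, one action leads to $g_{k,j}$ with probability $p$ and otherwise stays.

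**Side tree.** A second action at $s_0$ leads to a *gate*. Let $d=\lceil\log_2(4n)\rceil$. One action at the gate moves to the root of the side tree with probability $1/(L-1-d)$ and otherwise stays. The side tree is deterministic and binary. Its leaves, all at depth $d$, are the hint, decision and network states. This route reaches any chosen leaf in exactly $L$ expected steps.

By (2), the side tree has at most $4n$ leaves and fewer than $8n$ inner states. Altogether there are at most $16n\le S$ states.

The network is the butterfly of the fast Walsh–Hadamard transform. It lets one action carry a separate bias for each of $J$ targets. Sign patterns serve a related purpose in the reward-free lower bound of [Jin et al., 2020].

For a fixed target $g_{k,j}$, call a network state *live* if a path within the network leads from it to $z(k,r,j,+1)$.

**The black box $\mathfrak A_0$.** For target $g_{k,j}$, it walks to $h_j$, proceeds to a hint state, and plays $k$ there. After moving from $u_{j,b}$ to a decision state, it plays $(k,b)$ until it leaves that state. From a live state it heads for the target, and from any other network state it resets. It remembers only $b$ and does not depend on $\theta$.

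### 3.2 Major Steps of the Matching Algorithm

The algorithm imitates the action frequencies of the black box. To handle states that the black box rarely visits, it mixes in a few episodes from every state. These are played by *guides*, which are rough policies learned from samples shared by all targets.

We assume that $L$ is an integer, which costs only constant factors.

> **Algorithm 1** GUIDED-CLONE
>
> Put $\delta'=\delta/(5G)$. If $G\ge A/\epsilon^2$, output the guides of Lemma 6 with $\xi=\epsilon L$ and stop.
>
> Set $\Delta=2$ if $G\le\epsilon A$, and $\Delta=(A\epsilon/G)^{1/3}$ otherwise. Let $\Lambda$ be the least positive integer with
> $$\Lambda\ge48\lambda S\Delta/\epsilon\quad\text{and}\quad 8L\Lambda\ge T_{\mathfrak A}(\epsilon/400,\delta'),\qquad\text{where }\lambda=\lceil128\log^2(16SL\Lambda/\delta')\rceil .$$
>
> 1. **Guides.** If $G>\epsilon A$, compute the guides of Lemma 6 with $\xi=\Delta L/(3\lceil\log_2(\lambda S/\delta')\rceil)$.
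> 2. **Transcript.** For each target $g$, record $\Lambda$ episodes of $\mathfrak A$, each running from $s_0$ to $g$.
>    - If $G>\epsilon A$, also record $\lambda$ episodes of the guide from each $s\ne g$.
>    - If $G\le\epsilon A$, prefix each of the first $\lambda(S-1)$ episodes with a fictitious step $(s,\text{RESET},s_0)$, using each $s\ne g$ exactly $\lambda$ times.
>
>    Abort if the transcript reaches $6L\Lambda$ steps.
> 3. **Output.** Return $\hat\pi_g(a|s)=C(s,a)/C(s)$, where $C$ counts the steps taken from $(s,a)$ and from $s$ in the transcript for $g$.

### 3.3 Lower Bound and Performance Guarantee

**Theorem 1.** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $1\le G\le S$, $3\le A\le GS$, $L\ge32\log_2S$ and $0<\epsilon\le2^{-12}$. Then there is a class of MDPs, sharing at most $S$ states, $A$ actions and at most $G$ targets, such that*

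*(a) in every member, all states are incrementally $L$-reachable;*

*(b) one black box is perfect in every member, whichever state is chosen as its target, and it uses one bit of memory if $A\le G$;*

*(c) for every algorithm that uses at most $c\,SL\Phi/\log^2S$ samples from a generative model and outputs stationary policies, there are a member and a target $g$ for which $\tau_{\pi_g}(g)>(1+\epsilon)L$ with probability greater than $1/4$.*

The algorithm in (c) may know the class and may read, copy or rewind the black box. Its output policies may be randomized. Online algorithms are a special case.

**Theorem 2.** *Consider any finite MDP satisfying Assumption 1, with $G$ targets satisfying $\tau^*(g)\le L$, and let $\epsilon,\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, the outputs of GUIDED-CLONE satisfy (1) for all targets.*

*(b) It uses $\tilde O\big(G\,T_{\mathfrak A}(\epsilon/400,\delta/(5G))+SL\Phi\big)$ samples from a generative model. If $G\le\epsilon A$, it runs online.*

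*(c) With a generative model, the outputs can be made deterministic, each satisfying (1) with probability at least $3/4$. The cost is that of (b) with $\epsilon/20$ in place of $\epsilon$ and $\delta=1/20$.*

Thus, in the range of Theorem 1, the minimax cost of stationary policies given a perfect black box and a generative model is $\tilde\Theta(SL\Phi)$.

### 3.4 Relation to Existing Work

Take $G$ of order $S$, as in autonomous exploration, and stay in the range of Theorem 1. Up to logarithmic factors, the costs on our class compare as follows.

| Regime | Policies with memory | Stationary policies |
|---|---|---|
| $S\le\epsilon A$ | $0$ | $S^2L/\epsilon$ |
| $\epsilon A\le S\le A/\epsilon^2$ | $0$ | $S^{5/3}A^{1/3}L/\epsilon^{2/3}$ |
| $S\ge A/\epsilon^2$ | $0$ | $SAL/\epsilon^2$ |

The first row shows that a factor $S^2$, which appears in the bound of [Gajane et al., 2023], can be forced by stationarity alone. The last row recovers the lower bound of [Cai et al., 2022], up to logarithms, on a class where regret minimization is trivial. Theorem 1(c) concerns the threshold $(1+\epsilon)L$, so it applies to the objective of Gajane et al. as well as to (1).

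Our results concern navigation among known states, whereas the bound for META-EXPLORE also pays for state discovery. Accordingly, $\mathfrak A_0$ is perfect on the induced MDPs over the full state set. We make no claim about its regret when states are removed. We also do not claim that the term $G\,T_{\mathfrak A}$ is optimal.

## 4 Analysis

Theorem 1 rests on three facts. A good stationary policy must know most entries of $\theta$ for its target (Section 4.1). The black box needs none of them (Section 4.2). These entries are expensive to learn (Section 4.3). For Theorem 2, we show that cloning increases the total gap by at most a constant factor (Section 4.4).

For a function $W$ with $W(g)=0$, call $1+PW(s,a)-W(s)$ the *slack* of $(s,a)$. By optional stopping, any policy with finite navigation time satisfies
$$\tau_\pi(g)=W(s_0)+\mathbb E_\pi\big[\text{total slack before reaching }g\big]. \tag{5}$$
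The same holds from other starting states. For $W=V^*$ the slack is the gap. So a policy with $\tau_\pi=\tau^*$ almost surely takes only actions of gap zero.

### 4.1 Bound on the Navigation Time of a Stationary Policy

**Lemma 1.** *Let $\theta$ be regular, $g=g_{k,j}$, and $\pi$ stationary. Put $e_i=1-\pi\big((k,\theta_{i,k,j})\,|\,y_i\big)$ and $\bar e=\frac1n\sum_ie_i$. Then*
$$\tau_\pi(g)\ge(1+10\epsilon\bar e)L .$$
*Moreover, $\tau_{\mathfrak A_0}(g)=\tau^*(g)=L$.*

*Proof.* Set
$$Y_i=Y+\frac{e_i\Delta L}2,\qquad \kappa=\frac{pq}{pq+p'}\cdot\frac{\bar e\Delta L}2,\qquad H'=H+\kappa .$$
By (4), $Y_i\le H$ and $10\epsilon\bar eL\le\kappa\le L/8$. The definition of $p'$ gives
$$p'H'+\frac{pq}n\sum_i(H'-Y_i)=2. \tag{6}$$
Define $W$ as follows.

| State | $W$ |
|---|---|
| $g$ | $0$ |
| at distance $t$ from $s_0$ on the path to $h_j$ | $L+\kappa-t$ |
| $u_{j,b}$ | $1+(1-p')H'-\frac{pqm}n\sum_{i:\theta_{i,k,j}=b}(H'-Y_i)$ |
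| other front-tree states, hint states and targets | $L+\kappa$ |
| $y_i$ | $Y_i$ |
| live network state at level $t$ | $r-t+L/8$ |
| other network states | $L+1$ |
| gate | $L+\kappa-1$ |
| inner side-tree state at height $t$ | $t+\kappa$ |

We first check that all slacks outside the decision states are nonnegative.

- *Resets.* We have $W\le1+W(s_0)$ everywhere.
- *Trees and network.* A deterministic move from $s_0$, in the front tree, or in the network lowers $W$ by at most 1. The same holds in the side tree, since all its leaves have $W\ge L/8\ge\kappa$.
- *Waiting actions.* The actions at the gate and at $z(k,r,j,+1)$ have slack zero. The waiting actions that lead to other targets lower $W$ by at most 1.
- *Hubs.* We have $W(h_j)=H'$. By (6), $W(u_{j,b})$ averages to $H'-1$ over $b$, so the slack at $h_j$ is zero. At other hubs it is 1.
- *Hint states.* At $u_{j,b}$, action $k$ has slack zero. Every other action has $1+PW\ge1+(1-pqm)H'\ge W(u_{j,b})$, because $pqm\le p'$. At the remaining hint states, $1+PW\ge1+(1-pqm)(L+\kappa)\ge L+\kappa$.

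Now consider $y_i$. The state $z(k',0,v,\sigma)$ is live exactly when $k'=k$ and $\sigma=(-1)^{\langle j,v\rangle}$. By orthogonality of these characters, an exit under action $(k,b)$ is live with probability $(1+\Delta)/2$ if $b=\theta_{i,k,j}$, and $(1-\Delta)/2$ otherwise. Exits under $(k',b)$ with $k'\ne k$ are never live.

By the definition of $Y$, the correct action has slack $-p(Y_i-Y)=-4\Delta e_i$. Live and non-live exits differ in $W$ by $L+1-r-L/8\ge L/2$. So every other action $(k',b)$ has slack at least $4\Delta(1-e_i)$. The same holds for RESET, whose slack is at least $1+L-H\ge2$. The mean slack under $\pi(\cdot|y_i)$ is therefore at least
$$-(1-e_i)\,4\Delta e_i+e_i\,4\Delta(1-e_i)=0 .$$
By (5), $\tau_\pi(g)\ge L+\kappa$, which is the first claim. Since some stationary policy is optimal, also $\tau^*(g)\ge L$.

Finally, take $W$ with all $e_i=0$. The black box always plays the correct action at a decision state, and all its actions have slack zero. From each state it visits, it reaches $g$ within a bounded number of steps with positive probability. So (5) applies and gives $\tau_{\mathfrak A_0}(g)=L$. □

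### 4.2 Optimality of the Black Box for All Other States

**Lemma 2.** *For regular $\theta$, all states of $\mathcal M_\theta$ are incrementally $L$-reachable. Every state $x\neq s_0$ that is not one of the $g_{k,j}$ has a stationary policy that attains $\tau^*(x)$ and does not depend on $\theta$.*

*Proof.* Order the states as $s_0$, front tree, gate, side tree with its leaves, and targets. The trees reach every non-target state in time at most $L$. Lemma 1 handles the targets. This proves the first claim.

Let $x$ be a decision or network state. Define $W$ to be 0 on all decision and network states, $L-1$ at the gate, the height on inner side-tree states, and $L$ elsewhere. All slacks are nonnegative, where at hint states we use $pqmL\le1$. Hence $\tau^*(x)\ge L$, and the route through the side tree is optimal.

Let $x$ be any remaining state. From a decision state, a network state or a target $g_{k,j}$, every path to $x$ passes through $s_0$. At these states RESET is optimal and $V_x^*$ takes its largest possible value, $1+\tau^*(x)$. So at a hint state, action $K+1$ is at least as good as every action $k\le K$. Deleting all actions whose transitions depend on $\theta$ thus leaves $V^*_x$ unchanged. An optimal policy of the resulting MDP is as required. □

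We let $\mathfrak A_0$ use these policies when $x$ is its target. It is then perfect for every state.

### 4.3 Bound on the Probability of Guessing a Hidden Action

**Lemma 3.** *Draw the entries of $\theta$ independently and uniformly. Suppose an algorithm uses at most*
$$N=\frac{LnKm}{2\cdot10^6\,\Delta^2}$$
*samples. Then the quantity $\bar e$ of its output, averaged over the targets, has expectation at least $0.4$.*

*Proof.* Fix $(i,k,j)$. Draw an action from the output policy for $g_{k,j}$ at $y_i$. If it has the form $(k,b)$, regard $b$ as a guess for $\theta_{i,k,j}$. The guess is correct with probability $1-\mathbb Ee_i$.

Consider the truncated algorithm that stops without a guess just before it would exceed either of two caps:

- $N_1=40N/(nK)$ samples in total at the pairs $(y_i,(k,b))$, $b\in[m]$;
- $N_2=40N/(KJ)$ samples in total at the pairs $(u_{j,b},k)$, $b\in[m]$.

In any run of the original algorithm, each cap is exceeded for at most a fraction $1/40$ of the triples. On average over triples, truncation thus lowers the probability of a correct guess by at most $1/20$.

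Condition on all other entries of $\theta$. Let $\mathbb P_b$ be the law of the truncated run when $\theta_{i,k,j}=b$. The construction also makes sense for $\theta_{i,k,j}=0$, which defines $\mathbb P_0$. The kernels for $0$ and $b$ differ at only two pairs.

At $(y_i,(k,b))$, the function $f_{i,k,b}$ changes by $\pm2\Delta$. Conditionally on an exit, each of the $2J$ outcomes has probability at least $1/(4J)$, and this probability changes by at most $\Delta/J$. Bounding the KL divergence by the $\chi^2$ divergence gives at most $8p\Delta^2$ per sample.

At $(u_{j,b},k)$, mass $x=pqm/n$ moves from $h_j$ to $y_i$. If $h_j$ has probability $w$ under the kernel for $0$, the divergence from that kernel is $w\log\frac w{w-x}\le2x$.

The chain rule and $qm=10\Delta^2J$ now give
$$\frac1m\sum_{b=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{8p\Delta^2N_1}m+\frac{2pqN_2}n=\frac{8960\,N\Delta^2}{LnKm}\le\frac1{200}.$$
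By the inequalities of Pinsker and Jensen, the truncated guess is correct with probability at most $1/m+1/20$. The original guess is therefore correct with average probability at most $1/2+1/20+1/20=0.6$. □

### 4.4 Bound on the Navigation Time of the Cloned Policy

Fix a target $g$. A *transcript* is a sequence of steps $(s_t,a_t,s'_t)$, divided into episodes that end on entering $g$. Starting states, actions and the decision to stop may depend arbitrarily on the past. We only require that $s'_t$ has conditional law $P(\cdot|s_t,a_t)$. Fictitious resets meet this requirement. A transcript is *complete* if its last step enters $g$. Let $\mu(s)$ be the number of episodes that start at $s$.

**Lemma 4.** *Consider a transcript of at most $T$ steps, and let $\ell=\log(2ST/\delta')$. With probability at least $1-\delta'$, the following holds. If the transcript is complete and $\mu(s)\ge128\ell^2$ for all $s\ne g$, then $\hat\pi(a|s)=C(s,a)/C(s)$ satisfies*
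$$\sum_s\mu(s)\big(V^{\hat\pi}(s)-V^*(s)\big)\le12\sum_t\mathrm{gap}(s_t,a_t)\qquad\text{and}\qquad\sum_s\mu(s)V^{\hat\pi}(s)\le12T .$$

*Proof.* For a function $\phi$ on the states, define
$$Z(\phi)=\sum_t\big(P\phi(s_t,a_t)-\phi(s_t')\big),\qquad \mathcal E(\phi)=\sum_t\sum_{s'}P(s'|s_t,a_t)\big(\phi(s')-\phi(s_t)\big)^2 .$$

*Step 1: one scale.* Let $\eta=1/(16\ell)$. For fixed $\phi$ with values in $[0,1]$, the terms of $Z(\phi)$ are martingale differences in $[-1,1]$. Their conditional variances sum to at most $\mathcal E(\phi)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\eta Z(\phi)-\eta^2\mathcal E(\phi))\le1$. Thus
$$Z(\phi)\le\eta\,\mathcal E(\phi)+k\ell/\eta$$
except with probability $e^{-k\ell}$. At most $(ST)^k$ functions have values in $\{0,1/T,\dots,1\}$ and support size $k$. Summing over $k\ge1$, the inequality holds for all of them with probability at least $1-\delta'$. We work on this event.

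Round an arbitrary $[0,1]$-valued $\phi$ down to the grid. This changes $Z$ by at most 1, and the rounded function has $\mathcal E$ at most $2\mathcal E(\phi)+2$. Therefore
$$Z(\phi)\le\frac{\mathcal E(\phi)}{8\ell}+32\ell^2\,|\mathrm{supp}\,\phi| . \tag{7}$$

*Step 2: all scales.* For $F$ with values in $[0,1]$, write $F=\sum_{i\ge1}2^{-i}\phi_i$ with $\phi_i=\min\{1,(2^iF-1)_+\}$. Then $\sum_i2^{-i}|\mathrm{supp}\,\phi_i|\le2\sum_sF(s)$.

For $0\le x\le y\le1$, let $x_i,y_i$ be their projections onto $[2^{-i},2^{1-i}]$. We have
$$\sum_i2^i(y_i-x_i)^2\le8\sum_i(\sqrt{y_i}-\sqrt{x_i})^2\le8(\sqrt y-\sqrt x)^2 .$$
Hence $\sum_i2^{-i}\mathcal E(\phi_i)\le8\,\mathcal E(\sqrt F)$. Summing (7) with weights $2^{-i}$ gives
$$Z(F)\le\frac{\mathcal E(\sqrt F)}\ell+64\ell^2\sum_sF(s). \tag{8}$$

*Step 3: cancelling the variance term.* Let $Q$ be the true transition matrix of $\hat\pi$. We claim that every $U\ge0$ with $U(g)=0$ satisfies
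$$\langle\mu,U\rangle\le12R,\qquad\text{where }R=\sum_{s\ne g}C(s)\big(U(s)-QU(s)\big)_+ . \tag{9}$$
By scaling, assume $\max U=1$. Let $\nu=1+1/\ell\le2$ and $F=U^\nu$. For $x,y\ge0$,
$$x^\nu-y^\nu\le\nu x^{\nu-1}(x-y)-(\nu-1)\big(x^{\nu/2}-y^{\nu/2}\big)^2. \tag{10}$$
This is a pointwise form of the Stroock–Varopoulos inequality. It is clear for $x=0$. Otherwise scale to $x=1$, where it becomes the weighted AM–GM inequality $\nu y\le(2-\nu)y^\nu+2(\nu-1)y^{\nu/2}$.

Telescoping within episodes, and then applying (10) and (8), we obtain
$$\langle\mu,F\rangle=\sum_{s\ne g}C(s)\big(F(s)-QF(s)\big)+Z(F)\le2R-\frac{\mathcal E(\sqrt F)}\ell+Z(F)\le2R+\frac12\langle\mu,F\rangle .$$
So $\langle\mu,F\rangle\le4R$. Moreover $U\le eF+e^{-\ell}$, $\sum_s\mu(s)\le T\le e^\ell$ and $\langle\mu,F\rangle\ge128$. Hence $\langle\mu,U\rangle\le e\langle\mu,F\rangle+1\le3\langle\mu,F\rangle$, proving (9).

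*Step 4: conclusion.* Apply (9) to the probability that $\hat\pi$ never reaches $g$. Here $R=0$, so this probability vanishes and $V^{\hat\pi}$ is finite. For $U=V^{\hat\pi}-V^*$ we have $U(s)-QU(s)=\sum_a\hat\pi(a|s)\,\mathrm{gap}(s,a)$, which gives the first inequality. Taking $U=V^{\hat\pi}$ gives the second. □

### 4.5 Supplementary Lemmas

The following lemmas are proved in the appendices.

**Lemma 5.** *With probability at least $1-\delta'$, every initial segment of a transcript satisfies*
$$\text{length}\ \le\ 2\cdot\text{total gap}+4L\big(\text{number of episodes begun}+\log(1/\delta')\big).$$

**Lemma 6** (Guides). *Let $0<\xi\le L$. From $\tilde O(SAL^3/\xi^2)$ generative samples in total, one can compute deterministic stationary policies $\psi_g$ such that, for each target, $\max_s\big(V_g^{\psi_g}(s)-V_g^*(s)\big)\le\xi$ with probability at least $1-\delta'$. In that case, for every integer $i\geq1$, an episode of $\psi_g$ from any state has total gap above $3i\xi$ with probability at most $2^{-i}$.*

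**Lemma 7** (Derandomization). *Let $\pi$ be stationary with $V^\pi$ finite. With at most $\sum_sV^\pi(s)$ generative samples in expectation, one can draw a deterministic stationary policy $\psi$ with $\mathbb E\,\tau_\psi(g)\le\tau_\pi(g)$.*

### 4.6 Proof of Theorem 1

*Choice of parameters.* If $A>G/\epsilon$, replace $A$ by $\lfloor G/\epsilon\rfloor$ and let the surplus actions reset. If $G>A/\epsilon^2$, replace $G$ by $\lfloor A/\epsilon^2\rfloor$. This changes $\Phi$ by at most a constant factor. So we may assume $\epsilon^2G\le A\le G/\epsilon$, and then $\Phi=A^{1/3}(G/\epsilon)^{2/3}$.

If $A\ge G$, take
$$J=1,\qquad K=\lceil G/40\rceil,\qquad m=\max\{2,\lfloor2^{-11}A/G\rfloor\}.$$
Then $m\epsilon\le2^{-11}$, so $\Delta^2\le2^{-22/3}<1/160$. The other conditions in (2) follow from $3\le A\le GS$, $G\le S$ and $S\ge S_0$.

If $A<G$, take $m=2$ and $K=\lceil A/40\rceil$. Let $J$ be the largest power of two not exceeding $\max\{1,c_1G/(A\log^3S)\}$, for a small absolute constant $c_1$. If $J=1$, then (2) holds as before. If $J>1$, then
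$$\Delta^2J=(4\epsilon^2J)^{1/3}\le\frac{(4c_1)^{1/3}}{\log S},\qquad KJ\le\frac{c_1G}{\log^3S},$$
which gives (2) and (3).

In all cases $Km=\Omega(A)$ and $KJ=\Omega(G/\log^3S)$. Since $Km/\Delta^2=(Km)^{1/3}(KJ/\epsilon)^{2/3}$, the number $N$ in Lemma 3 is $\Omega(SL\Phi/\log^2S)$.

*The class.* We take all $\mathcal M_\theta$ with $\theta$ regular. Claims (a) and (b) follow from Lemmas 1 and 2, noting that $m=2$ when $A\le G$.

A uniform $\theta$ is regular with probability at least $0.99$. For $J=1$ this is immediate, as $|f_{i,k,b}|=\Delta$. Otherwise $m=2$, and $f_{i,k,b}(v)$ is $\Delta$ times a sum of $J$ independent uniform signs. By Hoeffding's inequality and (3), it leaves $[-1/2,1/2]$ with probability at most $2e^{-1/(8\Delta^2J)}\le1/(100S^2)$. There are at most $S^2$ tuples $(i,k,b,v)$.

*Claim (c).* Suppose an algorithm with at most $N$ samples achieves $\tau_{\pi_g}(g)\le(1+\epsilon)L$ with probability at least $3/4$, for every regular $\theta$ and every target. By Lemma 1, success implies $\bar e\le0.1$. For uniform $\theta$, each target then has
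$$\mathbb E\,\bar e\le0.1+0.25+0.01<0.4 ,$$
contradicting Lemma 3. □

### 4.7 Proof of Theorem 2

If $G\ge A/\epsilon^2$, all claims follow from Lemma 6. Otherwise $\Delta\ge\epsilon$, so $\Lambda\ge48\lambda S$.

**(a)** Fix a target. Except with probability $5\delta'$, all of the following hold:

- the guide, if used, has accuracy $\xi$;
- every guided episode has total gap at most $\Delta L$;
- the black box has total gap at most $\epsilon L\Lambda/50$ in its first $8L\Lambda$ steps;
- the event of Lemma 4 occurs, with $T=8L\Lambda$;
- the event of Lemma 5 occurs.

A fictitious reset has gap at most $1+\tau^*\le2L$, which equals $\Delta L$ in the case where such resets are used. Up to the abort threshold, the black box makes at most $7L\Lambda$ steps, counting its returns from $g$. So every initial segment of the transcript has total gap at most
$$\epsilon L\Lambda/50+\lambda S\Delta L\le\epsilon L\Lambda/24 .$$
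By Lemma 5, its length is at most $L\Lambda/12+4L(\Lambda+\lambda S+\log(1/\delta'))\le5L\Lambda$. Thus there is no abort and the transcript is complete.

Each $s\ne g$ starts at least $\lambda$ episodes, and $\mu(s_0)\ge\Lambda/2$. Lemma 4 gives
$$\tau_{\hat\pi}(g)-\tau^*(g)\le\frac{12\cdot\epsilon L\Lambda/24}{\Lambda/2}=\epsilon L .$$
A union bound over the targets proves (a).

**(b)** The transcripts cost $O(GL\Lambda)=\tilde O(G\,T_{\mathfrak A}+GSL\Delta/\epsilon)$. If $G\le\epsilon A$, there is no other cost, and every real step is taken online. Otherwise the guides add $\tilde O(SAL/\Delta^2)$. Our choice of $\Delta$ gives $G\Delta/\epsilon=A/\Delta^2=\Phi$.

**(c)** Run the algorithm with accuracy $\epsilon/20$ and $\delta=1/20$. Apply Lemma 7 to each output, stopping after $10L\Lambda$ samples. On the event in (a), Lemma 4 gives $\sum_sV^{\hat\pi}(s)\le96L\Lambda/\lambda\le L\Lambda$. By Markov's inequality, the cutoff is reached with probability at most $1/10$. Markov's inequality applied to $\tau_\psi-\tau^*\ge0$ shows that the uncut procedure violates (1) with probability at most $1/20$. The total failure probability for each target is at most $1/5$. □

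## 5 Concluding Remarks

Replaying the black box, as META-EXPLORE does, can save nearly the whole cost of learning to navigate. With a perfect black box and a generative model, insisting on stationary policies costs $\tilde\Theta(SL\Phi)$ samples in the range of Theorem 1.

Two questions are left open. 1) For $G>\epsilon A$, our matching algorithm uses a generative model. If policies reaching all states in $O(L)$ steps are known, it can be simulated online at an extra factor $O(L)$, which we have not removed. 2) We do not know the correct rate for $A>GS$, where the construction can run out of hint states.

## A Proof of Lemma 5

Let $f=1+V^*/(2L)$, which takes values in $[1,2]$. For $s\neq g$ we have $Pf(s,a)=f(s)+(\mathrm{gap}(s,a)-1)/(2L)$, and hence
$$\frac{Pf(s,a)}{f(s)}\le\exp\Big(\frac{\mathrm{gap}(s,a)}{2L}-\frac1{4L}\Big).$$
The product $\prod_{i\le t}f(s_i')/Pf(s_i,a_i)$ is a nonnegative martingale with mean 1. By Ville's inequality, it never exceeds $1/\delta'$ with probability at least $1-\delta'$.

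Within each episode, complete or not, $\prod_i f(s'_i)/f(s_i)$ telescopes to at least $1/2$. So if $E_t$ episodes have begun by step $t$,
$$\frac t{4L}-\frac1{2L}\sum_{i\le t}\mathrm{gap}(s_i,a_i)-E_t\log2\le\log\frac1{\delta'} .$$
Rearranging proves the lemma. □

## B Proof of Lemma 6

We use [Li et al., 2024, Theorem 1]. It concerns a $\gamma$-discounted MDP with $S'$ states, $A$ actions and known rewards in $[0,1]$. For $0<\varepsilon\le1/(1-\gamma)$,
$$O\Big(\frac{\log\big(S'A/((1-\gamma)\varepsilon\delta')\big)}{(1-\gamma)^3\varepsilon^2}\Big)$$
samples per state-action pair suffice to compute a deterministic policy that is $\varepsilon$-optimal from every state, with probability at least $1-\delta'$. We reduce to this result by stacking layers, an idea from [Chen et al., 2022].

Let $I=\lceil\log_2(8L/\xi)\rceil$ and $\omega=1/(6L)$. Attach a layer $i\in\{0,\dots,I-1\}$ to the state. After each step, the layer increases with probability $\omega$. The process ends on entering $g$ or leaving the last layer. Let $\bar V^\pi(s,i)$ be its expected duration under a stationary policy on the layered states. Its optimal value satisfies $\bar V^*(s,i)\le V^*(s)$.

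Put $c_i=(1-1/I)^{-i}\in[1,e]$ and $\tilde V^\pi(s,i)=c_i\bar V^\pi(s,i)$. Then
$$\tilde V^\pi(\cdot,i)=c_i+(1-\omega)P_\pi\tilde V^\pi(\cdot,i)+\omega(1-1/I)P_\pi\tilde V^\pi(\cdot,i+1).$$
The two weights sum to $\gamma=1-\omega/I$. So $\tilde V^\pi$ is the value function of a $\gamma$-discounted MDP with costs in $[0,e]$ and an absorbing state of cost 0. One sample from $P$ and a coin flip simulate one of its transitions. The same samples from $P$ serve every target.

The cited theorem, with $\varepsilon=\xi/(4e)$, therefore uses $\tilde O(SAL^3/\xi^2)$ samples in total. It yields a deterministic $\pi$ with $\bar V^\pi(s,i)\le V^*(s)+\xi/4\le3L$ everywhere.

From any state, $\pi$ leaves its current layer before reaching $g$ with probability at most $3L\omega=1/2$. Started in layer 0, it thus ends away from $g$ with probability at most $2^{-I}$. Its expected total gap is
$$\bar V^\pi(s,0)-V^*(s)+\mathbb E\,V^*(\text{final state})\le\xi/4+2L\cdot2^{-I}\le\xi/2 .$$

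Let $\psi_g(s)=\pi(s,0)$. Cut a run of $\psi_g$ into blocks by ending a block after each step with probability $\omega$. Each block behaves as layer 0 under $\pi$. It has expected length at most $3L$ and expected gap at most $\xi/2$, and another block follows with probability at most $1/2$. So $V^{\psi_g}$ is finite, and (5) gives $V^{\psi_g}-V^*\le\xi$.

For the last claim, note that every action of $\psi_g$ has gap at most $\xi$. From any state, the total gap exceeds $2\xi$ with probability at most $1/2$. When it first does so, it is at most $3\xi$. Applying the strong Markov property $i$ times completes the proof. □

## C Proof of Lemma 7

Process the states other than $g$ in a fixed order. From each state that has no action assigned yet, run $\pi$ until it meets $g$ or a state with an assigned action. Erase loops chronologically. Assign to each unassigned state on the remaining path the action used in its retained step. This defines $\psi$, using at most $\sum_sV^\pi(s)$ samples in expectation.

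Let $Q_\pi$ be the transition matrix of $\pi$ on the states other than $g$, and let $X(\pi)=\det(\mathrm{Id}-Q_\pi)$. Give each spanning tree directed towards $g$ a weight equal to the product of its transition probabilities. By the matrix-tree theorem, these weights sum to $X(\pi)$. By [Wilson, 1996], the retained steps form such a tree, drawn with probability proportional to its weight. See also [Pitman and Tang, 2018].

Given the state paths, the actions are independent. The action on a step $s\to s'$ has law proportional to $\pi(a|s)P(s'|s,a)$. Summing over trees and applying the matrix-tree theorem to $\psi$ gives
$$\Pr(\psi)=\frac{w(\psi)X(\psi)}{X(\pi)},\qquad\text{where } w(\psi)=\prod_{s\ne g}\pi(\psi(s)|s).$$

Let $X'(\pi)$ be the determinant of $\mathrm{Id}-Q_\pi$ with column $s_0$ replaced by ones. By Cramer's rule, $\tau_\pi=X'(\pi)/X(\pi)$ whenever $X(\pi)>0$. Multilinearity in the rows gives $X'(\pi)=\sum_\psi w(\psi)X'(\psi)$. Also $X'(\psi)\ge0$ for every $\psi$, as one sees by replacing $Q_\psi$ with $\gamma Q_\psi$ and letting $\gamma\uparrow1$. Therefore
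$$\mathbb E\,\tau_\psi=\sum_{\psi:\,X(\psi)>0}\frac{w(\psi)X'(\psi)}{X(\pi)}\le\frac{X'(\pi)}{X(\pi)}=\tau_\pi . \qquad\square$$
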